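# Optimal Control of Cascading Failure in DC Networks with Perturbed Capacities: Sharp Complexity Bounds for Fixed Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal load shedding to stop a cascading failure within $N$ epochs in a DC network with $m$ links. Ba and Savla showed that this problem has an exact finite representation, a tree of aggregated states, which can be exponentially large in $m$. We bound the size of this tree when the capacities are independent with bounded densities, and are revealed to the controller. Let $\Phi$ be the initial cumulative supply-demand times the sum of the density bounds. The expected number of aggregated states is at most $N\exp(8N^{3/2}\sqrt\Phi)$, for every topology and any number of supply and demand nodes, and the optimal value can be computed at polynomial cost per state. In particular, let $N\ge2$ be fixed, and let the capacities be uniform on intervals whose length is $m^{-\alpha}$ times the cumulative supply-demand, for a fixed rational $\alpha\in[0,1)$. Then the problem is solved exactly in subexponential expected time $\exp(O(m^{(1+\alpha)/2}))$. Under the randomized exponential time hypothesis, no algorithm improves the order of this exponent, even if it only approximates the value within a factor of two. For control classes of fixed dimension, the expected number of states is polynomial in $N$ and $\Phi$.

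## I. Introduction

In a standard discrete-time model of cascading failure, overloaded links are removed, the flow is redistributed, and the process repeats. A controller may reduce supply and demand at every epoch. Its goal is to end the cascade within $N$ epochs while retaining as much load as possible. The control actions determine which links fail, and some failures are beneficial. The problem is therefore non-convex.

Bienstock [1] formulated this problem, and gave an algorithm for scaling policies which is polynomial for fixed $N$. Bienstock and Grebla [2] studied scaling policies under noisy failure rules. For general control actions, the strongest result known to us is due to Ba and Savla [3, Theorem 1]. They aggregate control actions that cause the same failures, and prove that value iteration over the resulting finite tree is exact. Their construction starts from the face lattice of a box, which has $3^d$ elements if there are $d$ supply and demand nodes [3, Section V-C]. The tree itself can have $2^m$ states after one epoch. For large $d$, they resort to projections, without an optimality guarantee.

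We show that an exponentially large tree, for a fixed horizon, requires finely tuned capacities. Our framework is smoothed analysis [4], in the bounded density form of Beier and Vöcking [5]. The topology, the weights and the initial supply-demand are arbitrary. The capacities are drawn independently, and the resulting instance must then be solved exactly. Random capacities are common in the study of uncontrolled cascades, e.g., see [6]. Here, we have to count all the cascades that a controller can produce after seeing the capacities.

The closest counting result is due to Hanin and Rolnick [7], who bound the expected number of activation regions of a ReLU network with random biases, independently of its depth. Our bound for low-dimensional control classes is an analogue of theirs. Their theorem requires the thresholds to have a joint density, whereas a cascade reuses the same threshold at every epoch. Their bound also has the input dimension in the exponent, whereas our main bound does not involve the dimension. On the side of lower bounds, hardness is known for choosing initial failures [8] and for line switching [9], [10]. In those problems, links are removed directly by the decision maker.

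In summary, we strengthen [3, Theorem 1] in three ways. First, for all capacities, we evaluate the aggregated tree with $O(m)$ linear programs per state, in polynomial space. Second, for perturbed capacities, we prove two bounds on its expected size. One is independent of $d$, and the other is polynomial in $N$ for control classes of fixed dimension. Third, for every fixed $N\ge2$, we show that the exponent in the first bound has the right order. This holds unconditionally for the size of the tree, and under the randomized exponential time hypothesis for the running time of any algorithm.

We use the following notation. $[k]:=\{1,\dots,k\}$, and $\operatorname{sign}(0)=0$. For a vector $x$ and a matrix $H$, $x_I$ and $H_I$ consist of the entries and rows indexed by $I$, and $H_{I,S}$ is the submatrix with rows $I$ and columns $S$. Lebesgue measure on $\mathbf R^k$ is denoted by $\operatorname{vol}_k$. Two technical proofs are given in the Appendix.

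## II. Problem Setup

### A. DC Power Flow and Cascading Failure Dynamics

We use the model of [3]. The network is a multigraph $(\mathcal V,\mathcal E^0)$ with $m$ arbitrarily oriented links. Link $i$ has weight $w_i>0$ and capacity $c_i>0$. For $\mathcal E\subseteq\mathcal E^0$, let $\mathcal B_{\mathcal E}$ be the set of vectors in $\mathbf R^{\mathcal V}$ that sum to zero on every component of $(\mathcal V,\mathcal E)$. For $u\in\mathcal B_{\mathcal E}$, the flow $f(\mathcal E,u)$ is the unique $f$ such that
$$Af=u,\qquad f=WA^{\mathrm T}\phi$$
for some phase angles $\phi$. Here $A$ is the node-link incidence matrix of $(\mathcal V,\mathcal E)$, and $W$ is the diagonal matrix of weights.

Let $p^0\in\mathcal B_{\mathcal E^0}\setminus\{0\}$ be the initial supply-demand vector, and let $d$ be the number of its nonzero entries. Put $s_v:=\operatorname{sign}(p_v^0)$ and $\bar p:=\|p^0\|_1$. The load shedding sequences $u=(u^0,\dots,u^{N-1})$ form the polytope $\mathcal C_0$ given by
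$$0\le s_vu_v^{N-1}\le\dots\le s_vu_v^0\le|p_v^0|\ \text{ if } s_v\ne0,\qquad u_v^0=\dots=u_v^{N-1}=0\ \text{ if } s_v=0 .$$
At epoch $t$, the control must satisfy $u^t\in\mathcal B_{\mathcal E^t}$, and the active link set becomes
$$\mathcal E^{t+1}=\{i\in\mathcal E^t: |f_i(\mathcal E^t,u^t)|\le c_i\}.$$

### B. Problem Formulation

A sequence $u\in\mathcal C_0$ is *feasible* if it is balanced in this sense at every epoch and $\mathcal E^N=\mathcal E^{N-1}$. Let $\mathcal D$ be the set of feasible sequences. A *control class* is a nonempty polytope $\mathcal C\subseteq\mathcal C_0$, given by linear inequalities that do not depend on $c$. We wish to compute
$$J(\mathcal C):=\sup\{s^{\mathrm T}u^{N-1}:u\in\mathcal C\cap\mathcal D\},$$
where $\sup\emptyset=-\infty$. The problem of [3] is the case $\mathcal C=\mathcal C_0$. The supremum need not be attained.

### C. Perturbed Capacities

**Assumption 1.** The capacities are independent positive random variables, and $c_i$ has a density bounded by $\rho_i$.

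Under this assumption, define the dimensionless parameter
$$\Phi:=\bar p\sum_{i\in\mathcal E^0}\rho_i .$$
For example, adding independent noise, uniform on $(0,\Delta)$, to arbitrary nominal capacities gives $\Phi=m\bar p/\Delta$. The controller knows the realized capacities.

## III. State Aggregation in the Space of Control Sequences

### A. The Aggregated Tree

The *pattern* of $x\in\mathbf R^{\mathcal E}$ is the vector $\beta$ with $\beta_i=\operatorname{sign}(x_i)$ if $|x_i|>c_i$, and $\beta_i=0$ otherwise. A *history* of length $t$ is a sequence $\sigma=(\beta^0,\dots,\beta^{t-1})$ with $\beta^\tau\in\{-1,0,1\}^{\mathcal E^\tau}$, where $\mathcal E^{\tau+1}:=\{i\in\mathcal E^\tau:\beta_i^\tau=0\}$. Its *cell* is
$$Q_\sigma:=\{u\in\mathcal C: u^\tau\in\mathcal B_{\mathcal E^\tau}\text{ and } f(\mathcal E^\tau,u^\tau)\text{ has pattern }\beta^\tau\text{ for all }\tau<t\}.$$
A cell is described by linear constraints, of which only those expressing an overload are strict.

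The *aggregated tree* consists of the histories of length at most $N-1$ with nonempty cells, ordered by extension. Let $M_t$ be the number of its nodes of length $t$, and let $M:=\sum_{t<N}M_t$. A history is determined by the epoch and direction of each failure, so $M_t\le(2t+1)^m$.

For a node $\sigma$ of length $N-1$, let $\mathbb J(\sigma)$ be the maximum of $s^{\mathrm T}u^{N-1}$ over the closure of $Q_{(\sigma,\mathbf 0)}$. For every other node, let $\mathbb J(\sigma)$ be the maximum of $\mathbb J$ over its children. Empty maxima equal $-\infty$.

### B. Main Result

**Theorem 1.** Consider an arbitrary network, horizon $N$, and control class $\mathcal C$.

(i) For all capacities and every node $\sigma$,
$$\mathbb J(\sigma)=\sup\{s^{\mathrm T}u^{N-1}:u\in Q_\sigma\cap\mathcal D\}.\tag{1}$$
The value $J(\mathcal C)$ at the root can be computed in polynomial space by solving at most $(3m+2)M$ linear programs of polynomial size. If it is finite, the computation also yields an $\epsilon$-optimal feasible control for every $\epsilon>0$.

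(ii) Under Assumption 1,
$$\mathbb E[M]\le N\exp\big(8N^{3/2}\sqrt\Phi\big).$$

(iii) Under Assumption 1, if $\dim\mathcal C\le q$ with $q\ge1$, then
$$\mathbb E[M]\le N\,e^q\,(1+6N\Phi/q)^q .$$

Parts (ii) and (iii) are proved in Section IV.

*Proof of (i).* The set $Q_\sigma\cap\mathcal D$ is the union of the cells $Q_{(\sigma',\mathbf 0)}$ over the nodes $\sigma'$ of length $N-1$ that extend $\sigma$. This gives (1).

To test whether a system of the above type is solvable, replace every strict constraint $\beta_if_i>c_i$ by $\beta_if_i\ge c_i+\delta$, and maximize $\delta\le1$. The system is solvable if and only if this linear program is feasible and has positive value.

We traverse the tree depth first, and generate children by incremental enumeration of sign vectors, as in [11]. At a node of length $t<N-1$, add the constraint $u^t\in\mathcal B_{\mathcal E^t}$ and test solvability. Then fix the entries of $\beta^t$ one at a time, testing all three values and discarding unsolvable systems. Every retained partial assignment extends to a child. Hence, after the first test, at most $3m$ tests are made per child.

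At a node of length $N-1$, test whether $Q_{(\sigma,\mathbf 0)}$ contains a point $u^\circ$. If it does, maximize the objective with the strict inequalities relaxed, and let $u^*$ be a maximizer. For $\theta\in(0,1]$, the point $(1-\theta)u^*+\theta u^\circ$ belongs to $Q_{(\sigma,\mathbf 0)}$, and its value is within $\theta\bar p$ of that of $u^*$. This gives both $\mathbb J(\sigma)$ and a nearly optimal control. In total, at most $2M+3mM$ linear programs are solved. Only the current branch and the best solution found are stored. ∎

**Remark 1.** Let $\mathcal C=\mathcal C_0$. For $\sigma$ of length $t$, let $P_\sigma:=\{u^{t-1}:u\in Q_\sigma\}$, with $u^{-1}:=p^0$. By induction on $t$, the pairs $(\mathcal E^t,P_\sigma)$ are the aggregated states of [3, Section IV-A]. The feasible continuations of a control sequence depend only on $(\mathcal E^t,u^{t-1})$. Thus (1) is the equivalence in [3, Theorem 1], and (ii) bounds the tree defined there.

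**Remark 2.** For statements about running time, the deterministic data are rational, and each random capacity is rounded up to a multiple of $2^{-b}$, where
$$b:=\Big\lceil(m+1)\log_2(2N)+\log_2\Big(1+\sum_i\rho_i\Big)\Big\rceil .$$
Rounding increases $\mathbb E[M]$ by at most one. Indeed, the constraints defining $Q_\sigma$ are jointly linear in $(u,c)$. Hence $\{c:Q_\sigma\neq\emptyset\}$ is convex, and meets every axis-parallel line in an interval. If the coordinates are rounded one at a time, rounding $c_i$ changes membership in this set with probability at most $2^{1-b}\rho_i$. It remains to sum over $i$ and over at most $N(2N)^m$ histories.

**Corollary 1.** Under Assumption 1, the following hold.

(a) If $N$ is fixed and $\rho_i\le m^\alpha/\bar p$ for all $i$, then $J(\mathcal C_0)$ can be computed in expected time $\exp(O(m^{(1+\alpha)/2}))$ times a polynomial in the input length.

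(b) For fixed $k$ and $d$, the optimal value over controls that shed load at no more than $k$ epochs can be computed in expected time polynomial in $N$, $\Phi$ and the input length.

*Proof.* In (a), $\Phi\le m^{1+\alpha}$. In (b), we may assume $1\le k\le N$. The controls in question form a union of $\binom Nk$ control classes, each of dimension at most $kd$. Apply Theorem 1 and Remark 2. ∎

The case $k=1$ of (b) is one-shot control, for which [3, Section III] gives an analytical method on tree reducible networks. Part (b) places no restriction on the topology, but requires $d$ to be fixed.

## IV. Bounding the Number of Aggregated States

### A. The Volume of the Set of Flows

For every $\mathcal E\subseteq\mathcal E^0$, fix a root in each component of $(\mathcal V,\mathcal E)$. Let $A_0$ be the incidence matrix without the rows of the roots. Then $L_0:=A_0WA_0^{\mathrm T}$ is positive definite. Let $H=H(\mathcal E)\in\mathbf R^{\mathcal E\times\mathcal V}$ be the matrix $WA_0^{\mathrm T}L_0^{-1}$, completed by zero columns at the roots. We have $f(\mathcal E,u)=Hu$ for $u\in\mathcal B_{\mathcal E}$.

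The next lemma collects two classical properties of electrical networks. The first comes from the spanning tree expansion of currents, cf. [12], and the second is the principle behind Kron reduction, cf. [13]. A proof is included in the Appendix.

**Lemma 1.**

(i) Every square submatrix of $H$ has determinant in $[-1,1]$. In particular, $\|Hu\|_\infty\le\|u\|_1$ for all $u$.

(ii) Let $S$ be the set of endpoints of the links in $I\subseteq\mathcal E$. Every column of $H_I$ lies in the convex hull of $\mathbf 0$ and the columns of $H_{I,S}$.

Every flow on $\mathcal E$ that a control can produce belongs to the polytope
$$Z(\mathcal E):=\{H(\mathcal E)u:\|u\|_1\le\bar p\}.$$
Let $Z_I(\mathcal E)$ be its projection onto the coordinates in $I$. Although each coordinate may range over an interval of length $2\bar p$, these projections have small volume.

**Lemma 2.** If $I\subseteq\mathcal E$ and $|I|=k\ge1$, then $\operatorname{vol}_kZ_I(\mathcal E)\le(8\bar p)^k/k!$.

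*Proof.* By Lemma 1(ii), $Z_I(\mathcal E)=\{H_{I,S}\,y:\|y\|_1\le\bar p\}$, where $|S|\le2k$. If $H_{I,S}$ has rank less than $k$, the volume is zero. Otherwise, represent a given point with $\|y\|_1$ minimal. Taking a basic optimal solution of this linear program, we may assume that $y$ has at most $k$ nonzero entries. Therefore $Z_I(\mathcal E)$ is covered by the sets
$$\{H_{I,S'}\,y:\|y\|_1\le\bar p\},\qquad S'\subseteq S,\ |S'|=k .$$
There are at most $4^k$ such sets. Each has volume $(2\bar p)^k|\det H_{I,S'}|/k!$, which is at most $(2\bar p)^k/k!$ by Lemma 1(i). ∎

### B. A Bound Independent of the Number of Supply and Demand Nodes

We describe each history by a collection of tight constraints, in the spirit of sample compression [14] and of the defining sets of Clarkson and Shor [15]. The difficulty is that the topology at epoch $t$ depends on the same capacities that are tested at epoch $t$. We therefore use each link in the description at most once, and record its fate explicitly. Its capacity then need not be examined before the epoch at which it is used.

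*Proof of Theorem 1(ii).* Since $M_0=1$, it suffices to show that $\mathbb E[M_T]\le\exp(8N^{3/2}\sqrt\Phi)$ for $T\in[N-1]$.

*Step 1: Codes.* A *code* consists of pairwise disjoint sets $I_0,\dots,I_{T-1}\subseteq\mathcal E^0$ and a label for every link in their union $I$. The label of $i\in I_t$ is a sign $\eta_i\in\{-1,1\}$ together with one of the following *fates*:

- the link does not fail at any of the epochs $0,\dots,T-1$;
- it fails at epoch $t$, in direction $\eta_i$;
- it fails at a specified epoch in $\{t+1,\dots,T-1\}$, in a specified direction.

Thus a link in $I_t$ has $4(T-t)$ possible labels. The set of codes does not depend on $c$.

*Step 2: Decoding.* Given a code and the capacities, start from $\mathcal E^0$ and do the following for $t=0,\dots,T-1$.

1. If $(\eta_ic_i)_{i\in I_t}\notin Z_{I_t}(\mathcal E^t)$, reject the code. This test is void if $I_t=\emptyset$.
2. Let $x^t$ be the unique point of minimum Euclidean norm in
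$$\{x\in Z(\mathcal E^t):x_i=\eta_ic_i\text{ for all }i\in I_t\}.\tag{2}$$
3. For $i\in\mathcal E^t\setminus I$, take $\beta_i^t$ from the pattern of $x^t$. For $i\in\mathcal E^t\cap I$, take $\beta_i^t$ from the fate of $i$. This determines $\mathcal E^{t+1}$.

No link of $I_t$ is removed before epoch $t$. Hence $I_t\subseteq\mathcal E^t$, and the procedure is well defined. A code that is not rejected is *accepted*, and produces exactly one history.

*Step 3: Every node of length $T$ is produced by a code.* Fix $c$ and such a node $\sigma=(\beta^0,\dots,\beta^{T-1})$. Suppose that $I_0,\dots,I_{t-1}$ have been chosen, and let $R_t:=\mathcal E^t\setminus(I_0\cup\dots\cup I_{t-1})$. Minimize the Euclidean norm of $x\in Z(\mathcal E^t)$ subject to the following constraints for $i\in R_t$:
$$|x_i|\le c_i\ \text{ if }\beta_i^t=0,\qquad \beta_i^tx_i\ge c_i\ \text{ if }\beta_i^t\ne0 .$$
This convex problem is feasible because $Q_\sigma\ne\emptyset$. Let $\hat x^t$ be its minimizer, and set
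$$I_t:=\{i\in R_t:|\hat x_i^t|=c_i\}.$$
Give each $i\in I_t$ the sign $\eta_i=\operatorname{sign}(\hat x^t_i)$ and the fate that it has in $\sigma$. This is a valid label, because $i\in\mathcal E^t$, and because $\beta_i^t\ne0$ implies $\beta_i^t=\eta_i$.

The constraints for $i\in R_t\setminus I_t$ are slack at $\hat x^t$. By convexity, $\hat x^t$ remains optimal when they are deleted. The set (2) is contained in the resulting feasible set and contains $\hat x^t$. Hence $\hat x^t$ is the minimum norm point of (2).

Suppose that the decoder has reproduced $\sigma$ before epoch $t$. Then the test at epoch $t$ is passed, and $x^t=\hat x^t$. Every $i\in\mathcal E^t\setminus I$ belongs to $R_t\setminus I_t$. Its constraint is slack, so the pattern of $x^t$ gives the correct $\beta_i^t$. The entries for $i\in I$ are correct by the choice of fates. By induction, the decoder produces $\sigma$. Consequently, $M_T$ is at most the number of accepted codes.

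*Step 4: The probability of acceptance.* Fix a code, and let $k_t:=|I_t|$. Before epoch $t$, the decoder reads only capacities of links outside $I_t\cup\dots\cup I_{T-1}$. Condition on those capacities. They determine whether epoch $t$ is reached and, if so, the set $\mathcal E^t$. By independence, the conditional density of $(\eta_ic_i)_{i\in I_t}$ is at most $\prod_{i\in I_t}\rho_i$. Applying Lemma 2 at each epoch gives
$$\mathbb P(\text{the code is accepted})\le\prod_{t=0}^{T-1}\Big(\frac{(8\bar p)^{k_t}}{k_t!}\prod_{i\in I_t}\rho_i\Big).$$

*Step 5: Summation.* Sum this bound over all codes, and drop the requirement that the sets be disjoint. Since $\sum_{|I'|=k}\prod_{i\in I'}\rho_i\le(\sum_i\rho_i)^k/k!$, we obtain
$$\mathbb E[M_T]\le\prod_{t=0}^{T-1}\sum_{k\ge0}\frac{(32(T-t)\Phi)^k}{(k!)^2}\le\exp\Big(2\sqrt{32\Phi}\sum_{j=1}^T\sqrt j\Big).$$
The second inequality uses $\sum_k y^k/(k!)^2\le(\sum_k y^{k/2}/k!)^2=e^{2\sqrt y}$. Finally, $\sum_{j=1}^T\sqrt j\le\frac23N^{3/2}$ and $\frac43\sqrt{32}<8$. ∎

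### C. A Bound Polynomial in the Horizon

We now count the histories that can occur close to one control sequence. Let $\|u\|:=\max_t\|u^t\|_1$.

**Lemma 3.** Under Assumption 1, fix $\hat u\in\mathcal C$, $\epsilon>0$ and $T\le N-1$. The expected number of histories of length $T$ whose cells contain a point $u$ with $\|u-\hat u\|\le\epsilon$ is at most $\prod_i(1+3\epsilon T\rho_i)$.

*Proof.* For a history $\sigma$ of length $t$, put $g^\tau:=H(\mathcal E^\tau)\hat u^\tau$ for $\tau\le t$. These vectors depend on $\sigma$, but not on $c$. Let $X_i(\sigma)$ be the set of $y>0$ such that, for every $\tau<t$ with $i\in\mathcal E^\tau$,
$$y\ge|g_i^\tau|-\epsilon\ \text{ if }\beta_i^\tau=0,\qquad y<\beta_i^\tau g_i^\tau+\epsilon\ \text{ if }\beta_i^\tau\ne0 .$$
Let $\pi_i(\sigma):=\mathbb P(c_i\in X_i(\sigma))$. By Lemma 1(i), a history counted in the lemma satisfies $c_i\in X_i(\sigma)$ for all $i$. This event has probability $\prod_i\pi_i(\sigma)$.

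For $t\le T$, define
$$\psi(\sigma):=\prod_{i\notin\mathcal E^t}\pi_i(\sigma)\prod_{i\in\mathcal E^t}\big(\pi_i(\sigma)+3\epsilon\rho_i(T-t)\big).$$
Let $t<T$, and consider the one-step extensions of $\sigma$. For $i\notin\mathcal E^t$, the set $X_i$ does not change. For $i\in\mathcal E^t$, it is intersected, according to the value of $\beta_i^t$ alone, with one of
$$[\,|g_i^t|-\epsilon,\infty),\qquad(0,|g_i^t|+\epsilon),\qquad(0,\epsilon-|g_i^t|).$$
The first two sets overlap in length at most $2\epsilon$, and the third has length at most $\epsilon$. The three resulting probabilities therefore sum to at most $\pi_i(\sigma)+3\epsilon\rho_i$. Only the first choice keeps $i$ active, and so only it receives the additional term $3\epsilon\rho_i(T-t-1)$.

The sum of $\psi$ over all extensions of $\sigma$ factors over the links, and is thus at most $\psi(\sigma)$. Iterating, the sum of $\prod_i\pi_i(\sigma)$ over all histories of length $T$ is at most the value of $\psi$ at the empty history. That value is $\prod_i(1+3\epsilon T\rho_i)$. ∎

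*Proof of Theorem 1(iii).* The class $\mathcal C$ has diameter at most $\bar p$. Take a maximal subset of $\mathcal C$ with pairwise distances greater than $\epsilon$. Every point of $\mathcal C$ is within $\epsilon$ of this subset. Comparing volumes of balls in the affine hull of $\mathcal C$ shows that the subset has at most $(1+2\bar p/\epsilon)^q$ points. Lemma 3 gives
$$\mathbb E[M_T]\le(1+2\bar p/\epsilon)^q\exp(3\epsilon N\Phi/\bar p).$$
Choose $\epsilon=q\bar p/(3N\Phi)$ and sum over $T$. ∎

Without perturbation, the tree need not have size polynomial in $m$ and $N$, even for $q=1$.

**Example 1.** Take nodes $r_0,\dots,r_k$, with supply $2$ at $r_0$ and demand $2$ at $r_k$. Join $r_0$ to $r_k$ by a link of weight $1$ and capacity $4$. Let $\delta_j:=2^{-k-2-j}$. Join $r_{j-1}$ to $r_j$ by the following parallel links:

- a link of weight $1/\delta_j$ and capacity $4$;
- a *sensor* of weight $K$ and capacity $1+\delta_j$;
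- $j-1$ *shunts* of weights $K^2,\dots,K^j$ and capacity $1/4$.

Let $N=k+1$, and use constant controls of magnitude $z\in[1,2]$. As $K\to\infty$, the flow through the chain tends to $z/(1+R)$, where $R$ is the sum of $\delta_j$ over the failed sensors. In each section, this flow concentrates on the heaviest active link. Hence each section loses one shunt per epoch, and sensor $j$ is first loaded at epoch $j-1$. The limiting flow never increases, so the sensor fails then or not at all.

Given $\xi\in\{0,1\}^k$, choose $z=1+\sum_j\xi_j\delta_j+\delta_k/2$, and put $R_j:=\sum_{l<j}\xi_l\delta_l$. Then
$$z-(1+\delta_j)(1+R_j)=\sum_{l\ge j}\xi_l\delta_l+\delta_k/2-\delta_j-\delta_jR_j .$$
Since $\delta_jR_j\le\delta_k/4$, this is positive if $\xi_j=1$ and negative if $\xi_j=0$. By induction, sensor $j$ fails exactly when $\xi_j=1$. These finitely many comparisons are strict, so they persist for large finite $K$. Thus $M_{N-1}\ge2^{N-1}$, while $m=O(N^2)$.

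## V. Lower Bounds

### A. Size of the Aggregated Tree

The order $\sqrt\Phi$ in Theorem 1(ii) cannot be reduced for any $N\ge2$.

**Example 2.** Attach $k$ disjoint paths, of $\ell$ links each, to a node with supply $k$. Put demand $1$ at the far end of each path, and let all capacities be independent and uniform on $(0,\ell)$. Then $m=k\ell$ and $\Phi=2k^2$.

For $\mathcal C=\mathcal C_0$, the flows on the paths at epoch $0$ can be chosen separately in $[0,1]$. Almost surely, the number of patterns on a path is one plus the number of its capacities below $1$. These numbers are independent and have mean $2$. Therefore
$$\mathbb E[M_1]=2^k=2^{\sqrt{\Phi/2}} .$$

### B. Running Time of Arbitrary Algorithms

Example 2 does not rule out faster algorithms that avoid the aggregated tree. For this we use the exponential time hypothesis (ETH). By the sparsification lemma [16], it can be stated as follows: for some $\gamma_0>0$, no algorithm decides 3-SAT in time $O(e^{\gamma_0\nu_0})$, where $\nu_0$ is the number of variables plus clauses. *Randomized ETH* is the same statement for bounded-error randomized algorithms.

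A *2-approximation* of $J$ is a number in $[J/2,2J]$. The running times below are understood up to a factor polynomial in the input length.

**Theorem 2.** Fix $N\ge2$.

(i) For arbitrary rational capacities, computing a 2-approximation of $J(\mathcal C_0)$ is NP-hard. Under ETH, it cannot be done in time $\exp(o(m))$.

(ii) Fix a rational $\alpha\in[0,1]$, and consider networks whose capacities are independent and uniform on intervals of a common length $\Delta\ge\bar p\,m^{-\alpha}$. Under randomized ETH, there is $\kappa>0$ such that no algorithm that always returns a 2-approximation of $J(\mathcal C_0)$ has expected running time $\exp(\kappa m^{(1+\alpha)/2})$ on all such networks.

Part (i) shows that, under ETH, Corollary 1(a) has no subexponential worst-case counterpart. Part (ii) matches its exponent up to a constant factor.

The proof needs a reduction that tolerates a unit error in every capacity, while using only a linear amount of load. The construction is given in the Appendix.

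**Proposition 1.** Fix $N\ge2$. From a 3-CNF formula with $\nu_0$ variables plus clauses, one can construct in polynomial time an integer $B>0$ and a network with integer data, $m_0=O(\nu_0)$ links, $\bar p\le544\,m_0$, and nominal capacities $\hat c$, such that the following holds. Whenever $\hat c_i\le c_i\le\hat c_i+1$ for all $i$,
$$J(\mathcal C_0)\ge2B\ \text{ if the formula is satisfiable},\qquad J(\mathcal C_0)<B/2\ \text{ otherwise}.$$

*Proof of Theorem 2.* A 2-approximation is at least $B$ in the first case of Proposition 1, and less than $B$ in the second. This proves (i).

For (ii), fix $\gamma>0$, and choose an integer $a\ge1$ with $1-e^{-a/1088}\ge e^{-\gamma}$. Put
$$\ell:=a\big\lceil m_0^{(1-\alpha)/(1+\alpha)}\big\rceil,\qquad m:=\ell m_0,\qquad\text{so that}\qquad am_0^2\le m^{1+\alpha}\le4a^2m_0^2 .$$
Let $\Delta$ be the power of two in $[\bar pm^{-\alpha},2\bar pm^{-\alpha})$. Replace each link $i$ of the network in Proposition 1 by a path of $\ell$ links, with no supply or demand at the new nodes. Give these links weight $\ell w_i$ and independent capacities, uniform on $(\hat c_i,\hat c_i+\Delta)$.

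An intact path acts as one link of weight $w_i$, whose capacity is the smallest capacity on the path. A broken path carries no flow. Hence the conclusion of Proposition 1 holds on the event $G$ that, for every $i$, path $i$ has a capacity at most $\hat c_i+1$. A given path violates this condition with probability at most $e^{-\ell/\Delta}$, and
$$\frac{\ell}{\Delta}\ge\frac{m^{1+\alpha}}{2\bar p\,m_0}\ge\frac a{1088}.$$
Therefore $\mathbb P(G)\ge e^{-\gamma m_0}$. The rounding in Remark 2 does not affect $G$, and the rounded capacities can be sampled exactly with polynomially many random bits.

Suppose that an algorithm as in (ii) exists for $\kappa:=\gamma/(2a)$. Sample capacities until $G$ occurs, and then run the algorithm. This decides satisfiability without error. The expected number of samples is at most $e^{\gamma m_0}$. Conditioning on $G$ multiplies the expected running time of the algorithm by at most the same factor. Since $\kappa m^{(1+\alpha)/2}\le\gamma m_0$, the total expected time is $e^{2\gamma m_0}$ times a polynomial.

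By Markov's inequality, stopping after three times this bound gives a bounded-error algorithm. As $m_0=O(\nu_0)$, this contradicts randomized ETH when $\gamma$ is sufficiently small. ∎

## VI. Conclusions and Future Work

For independent capacities with bounded densities and a fixed horizon, the exact aggregation of Ba and Savla has expected size $\exp(O(\sqrt\Phi))$, up to a constant factor, and can be evaluated at polynomial cost per state. For noise of common width $\Delta$, the resulting algorithm is subexponential in $m$ as soon as $m\Delta/\bar p\to\infty$. Under randomized ETH, this is impossible at $\Delta=\bar p/m$ for every fixed $N\ge2$.

We have not shown that the factor $N^{3/2}$ in Theorem 1(ii) is optimal, and its correct order remains open here. Another question is whether the cumulative load $\bar p$ can be replaced by a local quantity in networks where power travels only short distances.

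## Appendix: Proofs

### A. Proof of Lemma 1

(i) Consider $H_{I,S'}$ with $|I|=|S'|$. If $S'$ contains a root, the determinant is zero. Otherwise, form $\tilde A$ from $A_0$ by replacing the rows indexed by $S'$ with the unit row vectors of the links in $I$. Both $A_0$ and $\tilde A$ are totally unimodular.

Since $A_0WA_0^{\mathrm T}L_0^{-1}$ is the identity, the rows of $\tilde AWA_0^{\mathrm T}L_0^{-1}$ outside $S'$ are rows of the identity. The remaining rows are those of $H_I$, without the root columns. Hence
$$|\det H_{I,S'}|=|\det(\tilde AWA_0^{\mathrm T})|/\det L_0 .$$
Write $A_0[F]$ for the square submatrix with column set $F$, and let $w_F:=\prod_{i\in F}w_i$. All the minors below belong to $\{-1,0,1\}$, so the Cauchy–Binet formula gives
$$|\det(\tilde AWA_0^{\mathrm T})|\le\sum_Fw_F\,|\det\tilde A[F]|\,|\det A_0[F]|\le\sum_Fw_F(\det A_0[F])^2=\det L_0 .$$

(ii) Regard row $i$ of $H$ as a function on $\mathcal V$. It vanishes at the roots, and its weighted Laplacian at any other node $v$ equals $w_iA_{vi}$. Consequently, at every non-root node outside $S$, the column $H_{I,v}$ is the weighted average of the columns at the neighbors of $v$.

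By the maximum principle, for every $y\in\mathbf R^I$, the function $v\mapsto y^{\mathrm T}H_{I,v}$ attains its maximum over each component at the root or at a node of $S$. The claim follows from the separating hyperplane theorem. ∎

### B. Proof of Proposition 1

*Construction.* We first apply the standard reduction to monotone clauses. For every variable $X$, add a variable $X'$ and the clauses $X\vee X'$ and $\neg X\vee\neg X'$. Replace $\neg X$ by $X'$ in the original clauses. Satisfiability is preserved, and every clause now has at most three literals, all of the same sign.

A *test* is either the set of literals of a clause, or the pair formed by a variable and its negation. Number the tests $1,\dots,\nu$, where $\nu=O(\nu_0)$. Let $d_\lambda\ge1$ be the number of tests containing the literal $\lambda$. There are at most $2\nu$ literals, and $\sum_\lambda d_\lambda\le3\nu$.

The nodes are $r_0,\dots,r_\nu$, $y_1,\dots,y_\nu$, and two nodes $a_\lambda,h_\lambda$ for each literal. Node $a_\lambda$ has supply $24d_\lambda$ if $\lambda$ is positive, and demand $24d_\lambda$ if $\lambda$ is negative. Let $D_+$ and $D_-$ be the totals of these supplies and demands, so that $D_++D_-\le72\nu$.

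Put $B:=200(\nu+N)$. Node $r_0$ has supply $B+D_-$, and node $r_\nu$ has demand $B+D_+$. All other entries of $p^0$ are zero. Then $p^0$ is balanced and $\bar p\le544(\nu+N)$. Set
$$\zeta:=\frac1{100(\nu+N)},\qquad K:=\frac{(\nu+2)\bar p}{\zeta}.$$
The links are as follows, for all literals $\lambda$ and all $j\in[\nu]$.

| Link | Endpoints | Weight | Nominal capacity |
|---|---|---|---|
| fuse | $a_\lambda,h_\lambda$ | $1$ | $1$ |
| coupler, if $\lambda$ is in test $j$ | $h_\lambda,y_j$ | $1$ | $\bar p$ |
| bypass | $r_{j-1},r_j$ | $K$ | $\bar p$ |
| feeder | $r_{j-1},y_j$ | $K^2$ | $\bar p$ |
| sensor | $y_j,r_j$ | $K^2$ | $10$ |
| $N-1$ shunts | $r_{j-1},r_j$ | $K^3,\dots,K^{N+1}$ | $1$ |

Links are oriented from the first endpoint to the second. The last four rows form *section* $j$. We have $\nu+N\le m_0\le(N+7)\nu$, which gives the stated bounds on $m_0$ and $\bar p$.

*Flows.* Let $\hat c_i\le c_i\le\hat c_i+1$ for all $i$. Consider a sequence in $\mathcal C_0$ that is balanced at every epoch. By Lemma 1(i), no flow exceeds $\bar p$ in magnitude. Hence couplers, bypasses and feeders never fail. Put $x_\lambda^t:=u^t_{a_\lambda}/d_\lambda\in[-24,24]$. We record five facts.

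(a) *Each coupler at $h_\lambda$ carries a flow within $\zeta$ of $x_\lambda^t$.* Any two of the nodes $y_j$ are joined by a path of at most $\nu+2$ bypasses and feeders. Their phases therefore differ by at most $(\nu+2)\bar p/K=\zeta$. Thus the $d_\lambda$ coupler flows differ pairwise by at most $\zeta$. They sum to $u^t_{a_\lambda}$. This remains true if the fuse has failed, since both quantities are then zero.

(b) *For $t\ge1$, $|u^t_{a_\lambda}|\le2$.* If the fuse survives epoch $0$, then $|u^0_{a_\lambda}|\le2$, and monotonicity applies. Otherwise $a_\lambda$ is isolated, and balance forces $u^t_{a_\lambda}=0$.

(c) *At every epoch $t\le N-2$, each section has an active shunt.* A shunt or bypass in parallel with a heavier active shunt carries at most $\bar p/K\le\zeta$. Hence a section loses at most one shunt per epoch.

(d) *If $t\le N-2$ and sensor $j$ is active, its flow $g_j^t$ satisfies*
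$$\Big|2g_j^t-\sum_{\lambda\in\text{test }j}x_\lambda^t\Big|\le4\zeta .$$
Indeed, the sensor flow minus the feeder flow equals the inflow at $y_j$ from the couplers, to which (a) applies. The sensor flow plus the feeder flow equals $K^2(\phi_{r_{j-1}}-\phi_{r_j})$. By (c), this has magnitude at most $\bar p/K\le\zeta$.

(e) *The total flow on the shunts, bypass and feeder of section $j$ equals $u^t_{r_0}$ plus the inflow from the couplers at $y_1,\dots,y_{j-1}$.* This is flow conservation for the set $\{r_0,\dots,r_{j-1},y_1,\dots,y_{j-1}\}$.

*Satisfiable formulas.* Fix a satisfying assignment. At epoch $0$, keep the full supply or demand at $a_\lambda$ if $\lambda$ is true, and shed all of it otherwise. Let $r_0$ supply $B$ plus the retained demand of the literals. Let $r_\nu$ demand $B$ plus their retained supply. At all later epochs, keep only supply $B$ at $r_0$ and demand $B$ at $r_\nu$. This sequence belongs to $\mathcal C_0$ and is balanced at every epoch.

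For every test, $|\sum_\lambda x_\lambda^0|\ge24$. By (d), every sensor carries more than $11$ in magnitude, and fails at epoch $0$.

Now let $t\le N-2$. By (a), the total flow in (e) is at least $B-72\nu-1>400$. The feeder carries at most $73$ in magnitude. This follows from the two identities in the proof of (d) if the sensor is active, and from conservation at $y_j$ otherwise. The bypass and the lighter shunts together carry at most $N\zeta<1$. Thus the heaviest active shunt fails in every section.

At epoch $N-1$, no sensors or shunts remain, and the surviving fuses carry no flow. The control is therefore feasible, and its value is $2B$.

*Unsatisfiable formulas.* Let $u$ be feasible. Suppose that all sensors fail at epoch $0$. By (d), $|\sum_\lambda x_\lambda^0|>19$ for every test. Every clause then contains a literal with $|x_\lambda^0|>6$. For a variable and its negation, the two values lie in $[0,24]$ and $[-24,0]$, so one of them has magnitude less than $5$. Making the literals with $|x^0_\lambda|>6$ true is thus consistent and satisfies the formula, a contradiction.

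Hence some sensor $j$ survives epoch $0$. By (b) and (d), it carries at most $3+2\zeta<10$ in magnitude at the epochs $1,\dots,N-2$. It is therefore active at epoch $N-1$.

At that epoch, all capacity constraints hold. In section $j$, the shunts carry at most $2(N-1)$ in total, and the sensor carries at most $11$. By (a) and (b), the feeder carries at most $11+3(2+\zeta)\le18$. The feeder and sensor limit the phase difference across the section to $2\bar p/K^2$, so the bypass carries at most $1$. Again by (a) and (b), the magnitudes of all coupler flows sum to at most $4\nu+1$.

Fact (e) now gives $u_{r_0}^{N-1}\le2N+4\nu+18$. The other supply nodes contribute at most $4\nu$. Since the objective equals twice the total supply,
$$s^{\mathrm T}u^{N-1}\le4N+16\nu+36<100(\nu+N)=B/2 .$$
Taking the supremum over $u\in\mathcal D$ completes the proof. ∎
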